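\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
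\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\Vmin}{V^{\mathrm{min}}}
\newcommand{\Vmax}{V^{\mathrm{max}}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Convex Design of Near-Optimal Local Voltage Rules for Linearized Optimal Power Flow Under Communication Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers single-phase feeders in which an aggregator solves a linearized optimal power flow (OPF) problem, and distributed energy resources (DERs) adjust their reactive powers from their own voltages until the next broadcast arrives. It asks which feedback curves should be used, and how much optimality even the best ones lose. Performance is measured at steady state, in the worst case over load changes that, expressed as reactive injections, lie in a box plus an $\ell_1$ ball of radius $\delta$. The benchmark is the class of all continuous curves, monotone or not, with vertical segments allowed. A convex program with one scalar parameter is shown to: i) be feasible exactly when some curves in this class enforce the voltage limits; and ii) yield clipped deadband curves whose worst-case duality gap is at most $4+1/\kappa$ times that of the best curves facing the radius $(1+\kappa)\delta$, for every $\kappa>0$. This holds on every radial feeder, for all separable convex costs and compact convex operating regions. For small $\ell_1$ changes alone, the suboptimality is $O(\delta^{3/2})$ uniformly in the number of nodes, provided that the OPF is strictly feasible and that DERs with reactive headroom and smooth costs are spread along the lines and cover the monitored nodes. On a long uniform line no curves in the class improve on this exponent, whereas local dual updates and slope-limited droop lose at least order $\delta$.
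\end{abstract}

\section{Introduction}

Feedback controllers can steer distributed energy resources (DERs) toward solutions of a time-varying optimal power flow (OPF) problem~\cite{OPFpursuit}, but loads and irradiance often change faster than network-wide information can be delivered. Dall'Anese, Simonetto, and Dhople~\cite{source} proposed to fill the intervals between broadcasts with local updates: each DER freezes the multipliers of the other nodes and refreshes its own from its terminal voltage. Their tracking bound grows linearly with the number of missed packets and shows no benefit from the local steps. In their simulations, these steps smooth the voltages but raise the cost. Two questions about this architecture therefore remain. What should a DER do while it waits for the next packet? And how much optimality is lost even if it does the best possible thing?

Fixed local strategies can fail to reach feasible voltages~\cite{need}, while algorithms that exchange delayed messages can reach the optimum of a static problem~\cite{Magnusson}. Between these extremes, a large literature tunes local Volt/VAr curves centrally. Affine droop is designed in~\cite{Baker}, standard piecewise-linear curves in~\cite{Murzakhanov}, incremental rules in~\cite{Gupta}, and learned curves in~\cite{Yuan}. Since the curves act in closed loop, the design problem is nonconvex even within one parametric family, and these works rely on approximations, mixed-integer models, or local search. The load margin of a feeder is computed in~\cite{Kazi} for fixed droop gains; joint synthesis of the gains is left open there because of the same nonconvexity. Bounds on how long voltage limits can be maintained during a given outage event are developed in~\cite{OTT}. For decentralized control from local disturbance measurements, \cite{LinBitar} gives suboptimality bounds that are computed instance by instance. No earlier design appears to come with an a priori approximation guarantee against all local voltage curves.

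The present paper gives such a guarantee. The setting is the linearized single-phase model with the local loop at steady state. Real powers are scheduled by broadcast and reactive powers follow the local voltages; both may follow the voltages if the lines have a common resistance-to-reactance ratio. The load change since the last broadcast, expressed as a reactive injection, is the sum of a diffuse part (for instance, in a box) and a part of total size $\delta$ that may be concentrated anywhere. There are two main results.

First, one simple shape of curve suffices on every feeder, and it can be tuned by convex programming (Theorem~\ref{thm:main}). The DER keeps its voltage within an assigned deadband until it exhausts a reserve, and the reserves are limited by a common price cap. The program is feasible exactly when some local rule enforces the voltage limits. Its worst-case duality gap is within a factor $4+1/\kappa$ of the best that any local rule attains when $\delta$ is enlarged by the factor $1+\kappa$. For the worst-case cost, the factor is $2+1/\kappa$. When $\delta=0$, the factor is $2$ and no enlargement is needed.

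Second, the cost of stale information follows a $3/2$ power law. If the diffuse part is absent, the OPF is strictly feasible, and flexible DERs are spread along a radial feeder and cover its monitored nodes, then the suboptimality is $O(\delta^{3/2})$ for small $\delta$. The constant does not depend on the number of nodes or the topology (Theorem~\ref{thm:upper}). On a long uniform line no local rule has a better exponent, while the local updates of~\cite{source} and all droop curves that obey the usual stability limit lose at least order $\delta$ (Theorem~\ref{thm:line}).

The proofs use classical tools for elliptic equations: the method of sub- and supersolutions~\cite{Sattinger}, $\ell_1$ contraction~\cite{BrezisStrauss}, and the obstacle problem that describes the divisible sandpile~\cite{LevinePeres}. The local iteration is a known proximal-gradient rule~\cite{Farivar15,Kekatos16}, and combining a quantity target with a price cap is an old idea in economics~\cite{RobertsSpence}. The contributions are the design program, its comparison with arbitrary local rules, and the resulting scaling law.

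\section{Optimal power flow between broadcasts}

Let the nodes of a feeder\footnote{Vectors and matrices are in boldface. Inequalities between vectors and the map $[x]_+:=\max\{x,0\}$ are entrywise. The $j$th canonical vector is $\be_j$, and $\one$ is the all-ones vector. A statement containing $\pm$ stands for two statements, one for each sign.} be $\cN\cup\{0\}$, where $\cN:=\{1,\ldots,N\}$ and node $0$ is the substation. DERs are located at $\cG\subseteq\cN$, and voltage limits are imposed at $\cM\subseteq\cN$. The DER at node $i$ injects $\bu_i=(p_i,q_i)\in\cY_i$ at cost $f_i(\bu_i)$. For $i\notin\cG$, set $\cY_i=\{\zero\}$ and $f_i=0$. The voltages obey the linear model
\begin{equation}\label{eq:model}
\bv=\bR\bp+\bX(\bq+\bd)+\ba .
\end{equation}
The vector $\ba$ is the uncontrolled voltage profile known to the aggregator, and $\bd$ describes what has changed since then. A change $(\Delta\bp,\Delta\bq)$ of the uncontrolled injections gives $\bd=\Delta\bq+\bX^{-1}\bR\,\Delta\bp$.

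\subsection{Target Optimization Problem}

With $f(\bu):=\sum_i f_i(\bu_i)$, an aggregator that knew $\bd$ would solve
\begin{equation}\label{eq:P1}
\mathrm{(P1)}\qquad J(\bd):=\min_{\{\bu_i\in\cY_i\}} f(\bu)\quad\text{subject to \eqref{eq:model} and }\ \Vmin\le v_n\le\Vmax,\ \ \forall n\in\cM .
\end{equation}
Three assumptions are in force throughout.

\medskip
\noindent\emph{Assumption 1}. The matrix $\bX$ is symmetric and positive definite. Its inverse $\bL:=\bX^{-1}$ has nonpositive off-diagonal entries and satisfies $\bL\one\ge\zero$. \hfill$\Box$

\medskip
\noindent\emph{Assumption 2}. Each $\cY_i$ is nonempty, compact, and convex, and $f_i$ is convex and continuous on $\cY_i$. \hfill$\Box$

\medskip
\noindent\emph{Assumption 3}. The disturbance ranges over $\cD_\delta:=\cK+\{\bx:\|\bx\|_1\le\delta\}$, where $\delta\ge0$ and the compact set $\cK$ contains points $\bd^-,\bd^+$ such that $\bd^-\le\bd\le\bd^+$ for all $\bd\in\cK$. \hfill$\Box$

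\medskip
\emph{Assumption 1} holds for the standard linearization of every radial feeder, whatever its resistances. In that model, $X_{ij}$ is the sum of the (suitably scaled) reactances $x_e>0$ of the lines shared by the paths from $i$ and $j$ to node $0$, and $\bL$ is a grounded Laplacian~\cite{Farivar13}. In \emph{Assumption 3}, the set $\cK$ can be a box of independent load variations, or a segment describing a common change in irradiance. The $\ell_1$ ball covers events whose location is unknown.

Fix multipliers $\bgamma,\bmu\ge\zero$, supported on $\cM$, for the lower and upper voltage limits, and let $D(\bd)\le J(\bd)$ be the dual function of (P1) at these multipliers. Define the reduced cost
\[
b_i(p_i,q_i):=f_i(p_i,q_i)+[\bR^\sfT(\bmu-\bgamma)]_i\,p_i+[\bX(\bmu-\bgamma)]_i\,q_i-\mathrm{const}_i ,
\]
where the constant makes $\min_{\cY_i}b_i=0$, and set $b_i=+\infty$ outside $\cY_i$. The Lagrangian exceeds $D(\bd)$ by $\sum_i b_i(\bu_i)$. Hence, for any setpoints in the operating regions and $\bv$ given by~\eqref{eq:model}, the duality gap is
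\begin{equation}\label{eq:gap}
f(\bu)-D(\bd)=\sum_{i\in\cN}b_i(\bu_i)+\bgamma^\sfT(\bv-\Vmin\one)+\bmu^\sfT(\Vmax\one-\bv).
\end{equation}
Every term is nonnegative when the voltage limits hold. Two choices of multipliers are of particular interest. If they are optimal for $\bd=\zero$, then~\eqref{eq:gap} is the bound on suboptimality certified by the last OPF solution. If they are zero, then~\eqref{eq:gap} is the operating cost, normalized so that $\min_{\cY_i}f_i=0$.

\subsection{Objective}

A local controller is described by its steady-state characteristic.

\begin{definition}\label{def:rule}
A \emph{local rule} $\varphi$ consists of real powers $\bp$ and, for each $i$, a set-valued map $\varphi_i$ on $\mathbb{R}$ that has a closed graph and nonempty interval values, with $\{p_i\}\times\varphi_i(y)\subseteq\cY_i$ for all $y$. An \emph{equilibrium} for $\bd$ is a pair $(\bq,\bv)$ that satisfies~\eqref{eq:model} and $q_i\in\varphi_i(v_i)$ for all $i$. The rule is \emph{safe} on $\cD_\delta$ if every equilibrium, for every $\bd\in\cD_\delta$, meets the voltage limits on $\cM$. \hfill$\Box$
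\end{definition}

The class contains every continuous Volt/VAr curve, with no restriction on shape, slope, or monotonicity. Vertical segments, which are produced by integral action, are allowed. The class does not contain controllers that use measurements other than the local voltage, or that exchange messages by modulating their injections.

For a rule that is safe on $\cD_\delta$, define the worst-case gap and the worst-case suboptimality
\[
W_\delta(\varphi):=\sup\,\{f(\bu)-D(\bd)\},\qquad S_\delta(\varphi):=\sup\,\{f(\bu)-J(\bd)\},
\]
where the suprema run over all $\bd\in\cD_\delta$ and all equilibria. Both are set to $+\infty$ for an unsafe rule. Let $W^*_\delta$ and $S^*_\delta$ be their infima over all local rules. Then
\begin{equation}\label{eq:sandwich}
S_\delta(\varphi)\le W_\delta(\varphi)\le S_\delta(\varphi)+\Delta_\delta,\qquad \Delta_\delta:=\sup_{\bd\in\cD_\delta}\{J(\bd)-D(\bd)\},
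\end{equation}
where $\Delta_\delta$ does not depend on the controller. The objective is to compute a rule whose worst-case gap is comparable to the smallest possible one. As posed, this is a nonconvex problem over an infinite-dimensional set.

\section{Design of local controllers}

\subsection{Preliminaries}

The first lemma collects standard properties of grounded Laplacians. All proofs are in the Appendix.

\begin{lemma}\label{lem:basic}
Let $\bx,\bg\in\mathbb{R}^N$.

(a) If $(\bL\bx)_i\le0$ whenever $x_i>0$, then $\bx\le\zero$.

(b) If $x_i\ge0$ on a set $\cA\subseteq\cN$ and $x_i\le0$ off $\cA$, then $\sum_{i\in\cA}(\bL\bx)_i\ge0$.

(c) There is $\bw\ge\zero$ such that $\bL\bw\ge\bg$, with equality in every entry where $w_i>0$. \hfill$\Box$
\end{lemma}

The next lemma is the only limitation of local feedback that will be used. A central controller can answer an added injection by pushing some voltages below their previous values. A local rule, of whatever shape, cannot be relied upon to do so.

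\begin{lemma}\label{lem:order}
Every local rule has an equilibrium for every $\bd$. If $(\bq,\bv)$ is an equilibrium for $\bd$ and $\bd'\ge\bd$, then there is an equilibrium $(\bq',\bv')$ for $\bd'$ with $\bv'\ge\bv$. The same holds with both inequalities reversed. \hfill$\Box$
\end{lemma}

\subsection{Clipped Deadband Controllers}

Assign to each DER a real power $p_i$, two thresholds $v_i^-\le v_i^+$, and four reactive levels $s_i^+\le q_i^+\le q_i^-\le s_i^-$. The superscript $+$ refers to high voltages, at which the DER injects less. With $q_i^0:=(q_i^++q_i^-)/2$, the \emph{clipped deadband rule} is
\begin{equation}\label{eq:rule}
\varphi_i(y)=\begin{cases}s_i^-,& y<v_i^-,\\ q_i^0,& v_i^-<y<v_i^+,\\ s_i^+,& y>v_i^+,\end{cases}
\end{equation}
with the jumps filled by vertical segments.

Write $\bF(\bv):=\bL(\bv-\ba-\bR\bp)$, so that~\eqref{eq:model} reads $\bF(\bv)=\bq+\bd$. This expression is jointly affine in $(\bv,\bp)$. For a price cap $\theta\ge0$, the parameters of~\eqref{eq:rule} are obtained from the following program. Its variables are $\bp,\bs^\pm,\bq^\pm,\bv^\pm$, vectors $\{\bw^{\pm,j}\}_{j\in\cN}$, and scalars $\{\beta_i\}_{i\in\cN}$ and $T^\pm$. The constraints are imposed for all $i,j\in\cN$ and $n\in\cM$.
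\begin{subequations}\label{eq:P2}
\begin{align}
\mathrm{(P2}_\theta\mathrm{)}\quad \min\ \ &\sum_{i\in\cN}\beta_i+T^++T^-+\theta\delta \label{eq:obj}\\
\text{subject to}\ \ &\bs^+\le\bq^+\le\bq^-\le\bs^-,\qquad \bv^-\le\bv^+,\qquad \bw^{\pm,j}\ge\zero, \label{eq:cord}\\
&\bF(\bv^+)\ge\bq^++\bd^+,\qquad \bF(\bv^-)\le\bq^-+\bd^-, \label{eq:cbox}\\
&\bF(\bv^++\bw^{+,j})\ge\bs^++\bd^++\delta\be_j,\qquad \bF(\bv^--\bw^{-,j})\le\bs^-+\bd^--\delta\be_j, \label{eq:cball}\\
&v_n^++w_n^{+,j}\le\Vmax,\qquad v_n^--w_n^{-,j}\ge\Vmin, \label{eq:clim}\\
&\bgamma^\sfT(\bv^++\bw^{+,j}-\Vmin\one)\le T^+,\qquad \bmu^\sfT(\Vmax\one-\bv^-+\bw^{-,j})\le T^-, \label{eq:cslack}\\
&b_i(p_i,q_i^\pm)\le\beta_i,\qquad b_i(p_i,s_i^\pm)\le\beta_i\pm\theta\,(q_i^\pm-s_i^\pm). \label{eq:ccap}
\end{align}
\end{subequations}
This is a convex program with $O(N^2)$ variables, and only~\eqref{eq:ccap} is nonlinear. The range $[q_i^+,q_i^-]$ serves the diffuse disturbance, and its cost $\beta_i$ is charged in full. The reserves that extend this range to $[s_i^+,s_i^-]$ serve the concentrated disturbance, and may cost at most $\theta$ per unit. However many DERs hold reserves, at most $\delta$ units turn out to be used at once. All reserves together are therefore charged only $\theta\delta$.

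\begin{lemma}\label{lem:sound}
For every feasible point of $\mathrm{(P2}_\theta\mathrm{)}$, the rule~\eqref{eq:rule} is safe on $\cD_\delta$, and $W_\delta(\varphi)$ is at most the objective~\eqref{eq:obj}. \hfill$\Box$
\end{lemma}

Let $\Phi_\delta$ be the infimum of the value of $\mathrm{(P2}_\theta\mathrm{)}$ over $\theta\ge0$. The main result compares this design with all local rules.

\begin{theorem}\label{thm:main}
Under \emph{Assumptions 1--3}, the following hold for any multipliers $\bgamma,\bmu\ge\zero$ supported on $\cM$.

(i) For any $\theta\ge0$, program $\mathrm{(P2}_\theta\mathrm{)}$ is feasible if and only if some local rule is safe on $\cD_\delta$.

(ii) For every $\delta>0$ and every $\kappa>0$,
\begin{equation}\label{eq:main}
W^*_\delta\ \le\ \Phi_\delta\ \le\ \Big(4+\frac1\kappa\Big)\,W^*_{(1+\kappa)\delta}.
\end{equation}
If $\bgamma=\bmu=\zero$, the factor can be replaced by $2+1/\kappa$.

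(iii) For $\delta=0$, one has $W_0^*\le\Phi_0\le2W_0^*$. \hfill$\Box$
\end{theorem}

The constants involve no property of the feeder or of the DERs, and the design does not depend on $\kappa$. By~\eqref{eq:sandwich}, the theorem also bounds the suboptimality: $S^*_\delta\le\Phi_\delta\le(4+1/\kappa)\big(S^*_{(1+\kappa)\delta}+\Delta_{(1+\kappa)\delta}\big)$.

The idea behind the second inequality in~\eqref{eq:main} is as follows. A rule with gap $W$ can deploy at most $W/\theta$ units of reactive power beyond the price cap. Wherever it deploys them, their effect is outweighed by one additional disturbance of the same size, placed at the maximum of a suitable Green potential. Lemma~\ref{lem:order} makes this comparison valid for arbitrary curves.

The search over $\theta$ is simple because the feasible set grows with $\theta$. For $\delta>0$, let $C$ be the value at $\theta=0$. Trying $\theta=0$ and a geometric grid of ratio $1+\varepsilon$ that covers $[\varepsilon/\delta,C/\delta]$ gives a value of at most $(1+\varepsilon)\Phi_\delta+\varepsilon$. For $\delta=0$, the bound in (iii) holds already at $\theta=0$.

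\begin{remark}
If $\bR=\rho\bX$, the voltages depend on $\bu_i$ only through $z_i:=\rho p_i+q_i$. Replace $\cY_i$ by $\{0\}$ times the interval of attainable $z_i$, and replace $f_i$ by the least cost of producing $z_i$. This preserves \emph{Assumption 2} and the functions $J$ and $D$. Theorem~\ref{thm:main} then covers local feedback on real and reactive power together. \hfill$\Box$
\end{remark}

\begin{remark}
On a radial feeder without shunts, the AC branch-flow equations in squared voltage magnitudes coincide with~\eqref{eq:model} once half of each line's losses is counted as a load at each of its ends. The safety guarantee of Lemma~\ref{lem:sound} thus applies to any AC equilibrium for which $\bd$, with the change in losses included, lies in $\cD_\delta$. The optimality statements are for the linear model only. \hfill$\Box$
\end{remark}

\subsection{Fast local updates under packet losses}

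Let $\ba^k$ be the uncontrolled profile during time slot $k$. The packet-loss model is that of~\cite{source}.

\medskip
\noindent\emph{Assumption 4}. No DER loses more than $E$ consecutive packets. The increments $\bL(\ba^{k+1}-\ba^k)$ are arbitrary elements of a set $\cD^{\mathrm{slot}}$, which is a box plus an $\ell_1$ ball of radius $\sigma$. In slot $k$ the aggregator knows $\ba^k$, as well as the costs and operating regions for slot $k+E$. \hfill$\Box$

\medskip
Each slot consists of three steps.

\smallskip
\noindent\textbf{[S1]} The aggregator computes the rule for slot $k+E$ from~\eqref{eq:P2}, with $\ba=\ba^k$ and $\cD_\delta=E\,\cD^{\mathrm{slot}}$, so that $\delta=E\sigma$.

\smallskip
\noindent\textbf{[S2]} It broadcasts the rules it has computed for slots $k,\ldots,k+E$.

\smallskip
\noindent\textbf{[S3]} Each DER selects its parameters for slot $k$ and sets $p_i$. It then repeatedly measures $v_i$ and performs the update
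\begin{equation}\label{eq:local}
q_i\leftarrow\mathrm{proj}_{[s_i^+,\,s_i^-]}\Big\{\mathrm{median}\big(q_i^0,\ q_i-\alpha(v_i-v_i^-),\ q_i-\alpha(v_i-v_i^+)\big)\Big\}.
\end{equation}

\begin{proposition}\label{prop:loss}
Let \emph{Assumption 4} hold, suppose that the programs in [S1] are feasible, and let $0<\alpha<2/\|\bX_{\cG\cG}\|_2$, where $\bX_{\cG\cG}$ is the principal submatrix of $\bX$ on $\cG$. Fix $k\ge E$.

(i) For every admissible pattern of losses, the iteration~\eqref{eq:local} converges geometrically in slot $k$. Its limit meets the voltage limits, and its gap is at most the objective value obtained in slot $k-E$.

(ii) Consider any causal scheme in which the local rule of each DER in slot $k$ is determined by $k$ and the packets it has received. Its worst-case gap in slot $k$, over the admissible losses and the load changes after slot $k-E$, is at least $W^*_\delta$, computed with $\ba=\ba^{k-E}$. \hfill$\Box$
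\end{proposition}

Theorem~\ref{thm:main} therefore compares [S1]--[S3] with every architecture of this type. Moreover, the constraints of~\eqref{eq:P2} remain convex when $E$ is treated as a real variable. By Theorem~\ref{thm:main}(i), for given costs and operating regions, the longest outage for which a safe local rule exists is the value of a single convex program.

\subsection{The cost of stale information}

The value $\Phi_\delta$ can be bounded explicitly when flexibility is spread along the feeder. Let $\cK=\{\zero\}$, and let $(\bu^*,\bgamma,\bmu)$ be a primal-dual solution of (P1) for $\bd=\zero$.

\medskip
\noindent\emph{Assumption 5}. The feeder is radial, $\cM\subseteq\cG$, and there are positive constants $\zeta,\Lambda,H,\ell$ and $\{m_i\}_{i\in\cG}$ such that:

(a) some setpoints $\hat\bu_i\in\cY_i$ meet the voltage limits for $\bd=\zero$ with margin $\zeta$, and $f(\hat\bu)-J(\zero)\le\Lambda\zeta$;

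(b) $b_i(p_i^*,q_i^*+y)\le y^2/(2m_i)$ for all $i\in\cG$ and $|y|\le Hm_i$;

(c) the reactance between DER $i$ and the nearest upstream node of $\cG\cup\{0\}$ is at most $\ell m_i$. \hfill$\Box$

\medskip
Condition (b) holds if DER $i$ has reactive headroom $Hm_i$ in both directions and its cost has curvature at most $1/m_i$ in $q_i$. Thus $m_i$ measures flexibility, and (c) asks for at least $1/\ell$ units of it per unit of reactance. Individual DERs may be arbitrarily small.

\begin{theorem}\label{thm:upper}
Let $\cK=\{\zero\}$ and let \emph{Assumption 5} hold. If $\delta>0$ satisfies $8\Lambda\ell\delta\le H^2$ and $2\ell\delta^3\le\Lambda\zeta^2$, then $\mathrm{(P2}_\theta\mathrm{)}$ with $\theta=\sqrt{2\Lambda\ell\delta}$ has a feasible point with objective at most $\sqrt{8\Lambda\ell}\,\delta^{3/2}$. The corresponding rule is safe on $\cD_\delta$, and
\[
S_\delta(\varphi)\le W_\delta(\varphi)\le\sqrt{8\Lambda\ell}\;\delta^{3/2}.
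\]
\hfill$\Box$
\end{theorem}

The exponent comes from a trade-off. With cap $\theta$, a disturbance is absorbed at cost $\theta\delta$ by the DERs within reactance $\ell\delta/\theta$ of it. The resulting flows move the voltage by up to $\ell\delta^2/\theta$, and this much margin must be paid for in advance.

\section{Example of Application}

Consider a line feeder with $N$ nodes in normalized units. Every line has reactance $1/N$, so that $X_{ij}=\min\{i,j\}/N$. Let $\cG=\cM=\cN$, $\cK=\{\zero\}$, and
\[
\cY_i=\{0\}\times[-3/N,\,3/N],\qquad f_i=\tfrac N2\,q_i^2,\qquad \ba=V_0\one+\tfrac2N\bX\one .
\]
The profile $\ba$ models uniformly distributed generation, which raises the voltage toward the end of the line. Set $q_i^*:=-i/N^2$, let $\Vmax$ be the voltage at node $N$ produced by $\bq^*$ for $\bd=\zero$, and let $\Vmin:=V_0-1$.

The net injections $2/N+q_i^*$ are at least $1/N$, so the voltage increases along the line. Hence $\bq^*$, $\bgamma=\zero$, and $\bmu=\be_N$ satisfy the optimality conditions of (P1) for $\bd=\zero$, and~\eqref{eq:gap} becomes
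\begin{equation}\label{eq:gapline}
f(\bu)-D(\bd)=\tfrac N2\|\bq-\bq^*\|_2^2+\Vmax-v_N .
\end{equation}
Two existing controllers serve for comparison.

\emph{Case 1}: The local updates [S1$'$] and [S3$'$] of~\cite{source}, without regularization, run to steady state after an exact broadcast of $(\bgamma,\bmu)$. Each DER minimizes the Lagrangian over its own setpoint. It updates its own two multipliers against $\Vmin$ and $\Vmax$, and keeps all others frozen.

\emph{Case 2}: Any nonincreasing droop curves whose Lipschitz constants $K_i$ satisfy $\|\bK\bX\|_2\le1$, where $\bK:=\mathrm{diag}(K_1,\ldots,K_N)$. This includes all curves that meet the usual stability condition for non-incremental Volt/VAr control~\cite{Farivar13,Baker,Murzakhanov}.

\begin{theorem}\label{thm:line}
On this feeder, for $0<\delta\le1/6$ and $N\ge1/\delta$,
\begin{equation}\label{eq:law}
\tfrac1{12}\,\delta^{3/2}-4\delta^2\ \le\ S^*_\delta\ \le\ \Phi_\delta\ \le\ 5\,\delta^{3/2}.
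\end{equation}
In contrast, $S_\delta\ge\delta/2-4\delta^2$ in \emph{Case 1}, and $S_\delta\ge\delta/2$ in \emph{Case 2}. \hfill$\Box$
\end{theorem}

These bounds concern the true suboptimality with respect to (P1). They show that the exponent in Theorem~\ref{thm:upper} cannot be improved uniformly in $N$. With $\delta=E\sigma$ and $N$ large, a small suboptimality $\varepsilon$ is compatible with outages of order $\varepsilon^{2/3}/\sigma$ slots, and no local rule does better. The two existing controllers require outages of order at most $\varepsilon/\sigma$.

\section{Concluding Remarks}

For linearized feeders and disturbances as in \emph{Assumption 3}, the search over all local voltage curves reduces to a one-parameter family of convex programs. The reduction is exact for safety. For the worst-case gap, it loses a universal constant and a chosen enlargement of the $\ell_1$ radius. Under \emph{Assumption 5}, the resulting suboptimality grows at most as the $3/2$ power of a small load change, and this exponent is sharp. The guarantees concern the steady state of the local loop. Transient violations, optimality under the AC equations, multiphase feeders, and joint real and reactive feedback on lines with different impedance ratios are not covered.

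\appendix

\emph{Proof of Lemma~\ref{lem:basic}}. (a) Write $\bx=\bx'-\bx''$ with $\bx'=[\bx]_+$ and $\bx''=[-\bx]_+$. By hypothesis, $\bx'^\sfT\bL\bx\le0$. Also $\bx'^\sfT\bL\bx''\le0$, because the two vectors are nonnegative and have disjoint supports. Adding gives $\bx'^\sfT\bL\bx'\le0$, so $\bx'=\zero$.

(b) One has $(\bL\bx)_i=(\bL\one)_i\,x_i+\sum_{j\ne i}(-L_{ij})(x_i-x_j)$. In the sum over $i\in\cA$, the terms with $j\in\cA$ cancel by symmetry. All remaining terms are nonnegative.

(c) These are the optimality conditions for minimizing the strongly convex function $\frac12\bw^\sfT\bL\bw-\bg^\sfT\bw$ over $\bw\ge\zero$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:order}}. Let $I_i:=\{q:(p_i,q)\in\cY_i\}$, which is a nonempty compact interval. The map $\bq\mapsto\prod_i\varphi_i(v_i)$, with $\bv$ given by~\eqref{eq:model}, sends $\prod_iI_i$ into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem gives an equilibrium.

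Now let $(\bq,\bv)$ be an equilibrium for $\bd$, and let $\bd'\ge\bd$. Define $\psi_i(y):=\varphi_i(y)$ for $y\ge v_i$ and $\psi_i(y):=\{q_i\}$ for $y<v_i$. Since $q_i\in\varphi_i(v_i)$, the graph of $\psi_i$ is closed, and $\psi$ is a local rule. Let $(\bq',\bv')$ be an equilibrium of $\psi$ for $\bd'$. Wherever $v_i>v_i'$, one has $q_i'=q_i$, and therefore $[\bL(\bv-\bv')]_i=d_i-d_i'\le0$. Lemma~\ref{lem:basic}(a) gives $\bv'\ge\bv$. The two rules agree in this range, so $(\bq',\bv')$ is an equilibrium of $\varphi$. The reversed statement follows by modifying $\varphi_i$ above $v_i$ instead. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:sound}}. By~\eqref{eq:ccap}, the points $(p_i,s_i^\pm)$ lie in $\cY_i$, so~\eqref{eq:rule} is a local rule. Let $(\bq,\bv)$ be an equilibrium for some $\bd\in\cD_\delta$. \emph{Assumption 3} implies
\begin{equation}\label{eq:excess}
\|[\bd-\bd^+]_+\|_1+\|[\bd^--\bd]_+\|_1\le\delta .
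\end{equation}

\emph{Voltages.} By~\eqref{eq:excess}, there are weights $t_j\ge0$ with sum one such that $\bd\le\bd^++\delta\sum_jt_j\be_j$. Put $\bw:=\sum_jt_j\bw^{+,j}\ge\zero$. Averaging~\eqref{eq:cball} gives $\bF(\bv^++\bw)\ge\bs^++\bd$. Let $\bx:=\bv-\bv^+-\bw$. If $x_i>0$, then $v_i>v_i^+$, so $q_i=s_i^+$ and
\[
(\bL\bx)_i=s_i^++d_i-F_i(\bv^++\bw)\le0 .
\]
Lemma~\ref{lem:basic}(a) yields $\bv\le\bv^++\bw$. Averaging~\eqref{eq:clim} and~\eqref{eq:cslack} now gives $v_n\le\Vmax$ on $\cM$ and $\bgamma^\sfT(\bv-\Vmin\one)\le T^+$. Symmetrically, $v_n\ge\Vmin$ on $\cM$ and $\bmu^\sfT(\Vmax\one-\bv)\le T^-$.

\emph{Reserves.} Let $\cA:=\{i:v_i>v_i^+\text{ or }q_i<q_i^+\}$. By~\eqref{eq:rule} and~\eqref{eq:cord}, one has $v_i\ge v_i^+$ and $q_i\le q_i^+$ on $\cA$. The opposite weak inequalities hold off $\cA$. Lemma~\ref{lem:basic}(b) and~\eqref{eq:cbox} give
\[
0\le\sum_{i\in\cA}[\bL(\bv-\bv^+)]_i\le\sum_{i\in\cA}(q_i-q_i^++d_i-d_i^+).
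\]
Hence $\|[\bq^+-\bq]_+\|_1\le\|[\bd-\bd^+]_+\|_1$. Symmetrically, $\|[\bq-\bq^-]_+\|_1\le\|[\bd^--\bd]_+\|_1$. Constraint~\eqref{eq:ccap} and the convexity of $b_i(p_i,\cdot)$ on each of the intervals $[s_i^+,q_i^+]$, $[q_i^+,q_i^-]$, and $[q_i^-,s_i^-]$ give
\[
b_i(p_i,q_i)\le\beta_i+\theta\big([q_i^+-q_i]_++[q_i-q_i^-]_+\big).
\]
Summing and using~\eqref{eq:excess} shows that $\sum_ib_i(p_i,q_i)\le\sum_i\beta_i+\theta\delta$. The claim follows from~\eqref{eq:gap}. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:main}}. Lemma~\ref{lem:sound} gives $W^*_\delta\le\Phi_\delta$ and the ``only if'' part of (i). For the remaining claims, a feasible point of~\eqref{eq:P2} is built from an arbitrary safe rule.

Consider (ii) first. Let $\varphi$ be safe on $\cD_{(1+\kappa)\delta}$, with real powers $\bp$, and put $W:=W_{(1+\kappa)\delta}(\varphi)$. If there is no such rule, there is nothing to prove. At every equilibrium for a disturbance in $\cD_{(1+\kappa)\delta}$, each of the three terms in~\eqref{eq:gap} lies in $[0,W]$. Fix $\theta>0$ with $\theta\kappa\delta\ge W$.

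\emph{Step 1: thresholds.} By Lemma~\ref{lem:order}, there are equilibria $(\tilde\bq^\pm,\bv^\pm)$ for $\bd^\pm$ with $\bv^-\le\bv^+$. Set
\[
q_i^+:=\min\{\tilde q_i^+,\tilde q_i^-\},\qquad q_i^-:=\max\{\tilde q_i^+,\tilde q_i^-\},\qquad \beta_i:=\max\{b_i(p_i,\tilde q_i^+),\,b_i(p_i,\tilde q_i^-)\}.
\]
Then~\eqref{eq:cbox} and the first part of~\eqref{eq:ccap} hold, and $\sum_i\beta_i\le2W$.

\emph{Step 2: reserves.} Let $s_i^+$ be the smallest $s\le q_i^+$ such that $b_i(p_i,s)\le\beta_i+\theta(q_i^+-s)$. It exists because the set of such $s$ is compact and contains $q_i^+$. Define $s_i^-\ge q_i^-$ symmetrically. Then~\eqref{eq:ccap} holds. For $s<s_i^+$, minimality gives
\[
b_i(p_i,s)>\beta_i+\theta(q_i^+-s)\ge\theta(s_i^+-s).
\]
Consequently, every equilibrium $(\bq,\bv)$ of $\varphi$ for a disturbance in $\cD_{(1+\kappa)\delta}$ satisfies
\begin{equation}\label{eq:over}
\|[\bs^+-\bq]_+\|_1\le W/\theta\le\kappa\delta .
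\end{equation}

\emph{Step 3: voltage excursions.} Fix $j$. Let $\bw=\bw^{+,j}$ be given by Lemma~\ref{lem:basic}(c) with $\bg:=\delta\be_j+\bs^+-\tilde\bq^+$. Then
\[
\bF(\bv^++\bw)=\tilde\bq^++\bd^++\bL\bw\ge\bs^++\bd^++\delta\be_j,
\]
which is the first part of~\eqref{eq:cball}. The key claim is that for every $\bc\ge\zero$ there is an equilibrium $(\bq,\bv)$ of $\varphi$, for some disturbance in $\cD_{(1+\kappa)\delta}$, such that
\begin{equation}\label{eq:key}
\bc^\sfT(\bv^++\bw)\le\bc^\sfT\bv .
\end{equation}

To prove it, let $\cA:=\{i:w_i>0\}$. Let $\bh$ vanish off $\cA$ and solve $(\bL\bh)_i=c_i$ for $i\in\cA$. This is possible because principal submatrices of $\bL$ are positive definite; if $\cA$ is empty, then $\bh=\zero$. Lemma~\ref{lem:basic}(a), applied to $-\bh$, gives $\bh\ge\zero$. For $i\notin\cA$ it follows that $(\bL\bh)_i\le0\le c_i$. Both $\bh$ and $\bw$ are supported on $\cA$, where $\bL\bh=\bc$ and $\bL\bw=\bg$. Therefore
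\begin{equation}\label{eq:green}
\bL\bh\le\bc,\qquad \bh^\sfT\bg=\bh^\sfT\bL\bw=\bc^\sfT\bw .
\end{equation}
Let $i^\star$ maximize $h_i$, and take
\[
\bd:=\bd^++\delta\be_j+\kappa\delta\,\be_{i^\star}\in\cD_{(1+\kappa)\delta}.
\]
Since $\bd\ge\bd^+$, Lemma~\ref{lem:order} provides an equilibrium $(\bq,\bv)$ for $\bd$ with $\bv\ge\bv^+$. It satisfies $\bL(\bv-\bv^+)=\bg+(\bq-\bs^+)+\kappa\delta\,\be_{i^\star}$. Using $\bv\ge\bv^+$, \eqref{eq:green}, and~\eqref{eq:over},
\begin{align*}
\bc^\sfT(\bv-\bv^+)\ \ge\ \bh^\sfT\bL(\bv-\bv^+)
&=\bc^\sfT\bw+\bh^\sfT(\bq-\bs^+)+\kappa\delta\,h_{i^\star}\\
&\ge\bc^\sfT\bw+h_{i^\star}\big(\kappa\delta-\|[\bs^+-\bq]_+\|_1\big)\ \ge\ \bc^\sfT\bw .
\end{align*}
This proves~\eqref{eq:key}.

\emph{Step 4: the objective.} Taking $\bc=\be_n$ with $n\in\cM$ in~\eqref{eq:key} gives the first part of~\eqref{eq:clim}, because $\varphi$ is safe. Taking $\bc=\bgamma$ gives the first part of~\eqref{eq:cslack} with $T^+=W$. The vectors $\bw^{-,j}$ are treated in the same way, with $\bg:=\delta\be_j+\tilde\bq^--\bs^-$, the disturbance $\bd^--\delta\be_j-\kappa\delta\,\be_{i^\star}$, and the reversed form of Lemma~\ref{lem:order}. This gives the remaining constraints with $T^-=W$.

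The objective is thus at most $4W+\theta\delta$. Letting $\theta$ decrease to $W/(\kappa\delta)$ and taking the infimum over $\varphi$ proves~\eqref{eq:main}. If $\bgamma=\bmu=\zero$, one can take $T^\pm=0$, which gives the factor $2+1/\kappa$.

For the ``if'' part of (i), let $\varphi$ be safe on $\cD_\delta$. Choose $\bv^\pm$ and $\bq^\pm$ as in Step 1. Let $[s_i^+,s_i^-]$ be the whole interval $I_i=\{q:(p_i,q)\in\cY_i\}$, and let $\beta_i$ be the maximum of $b_i(p_i,\cdot)$ on $I_i$. Then~\eqref{eq:ccap} holds for every $\theta\ge0$, and $[\bs^+-\bq]_+=[\bq-\bs^-]_+=\zero$ at every equilibrium. Steps 3 and 4 therefore apply with $\kappa=0$ and give a feasible point.

For (iii), carry out Step 1 and set $\bs^\pm=\bq^\pm$, $\bw^{\pm,j}=\zero$, and $\theta=0$. With $T^+=\bgamma^\sfT(\bv^+-\Vmin\one)$ and $T^-=\bmu^\sfT(\Vmax\one-\bv^-)$, this point is feasible. By~\eqref{eq:gap}, its objective is at most the sum of the gaps at the two equilibria of Step 1, and hence at most $2W_0(\varphi)$. \hfill$\blacksquare$

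\medskip
\emph{Proof of Proposition~\ref{prop:loss}}. (i) Every DER receives at least one of the packets $k-E,\ldots,k$. Each of these contains the rule for slot $k$ that was computed in slot $k-E$, so all DERs use the same design. By convexity of $\cD^{\mathrm{slot}}$, the disturbance $\bd=\bL(\ba^k-\ba^{k-E})$ lies in $E\,\cD^{\mathrm{slot}}$.

The right-hand side of~\eqref{eq:local} is a $1$-Lipschitz function of $q_i-\alpha v_i$. The iteration is therefore a contraction with factor $\|\mathbf{I}-\alpha\bX_{\cG\cG}\|_2<1$. Checking the cases of~\eqref{eq:rule} shows that every equilibrium is a fixed point, and an equilibrium exists by Lemma~\ref{lem:order}. The iteration converges to it, and Lemma~\ref{lem:sound} applies.

(ii) Let all DERs receive every packet up to $k-E$ and lose the next $E$ packets. The rule used in slot $k$ then does not depend on the last $E$ load increments, whose sum can be any point of $E\,\cD^{\mathrm{slot}}$. \hfill$\blacksquare$

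\medskip
The last two proofs use a direct consequence of the path formula for $\bX$. If $\bw=\bX\by$ on a radial feeder, $w_0:=0$, and line $e$ joins node $i$ to its parent $i'$, then
\begin{equation}\label{eq:flow}
w_i-w_{i'}=x_e\sum_{n\text{ in the subtree rooted at }i}y_n .
\end{equation}

\emph{Proof of Theorem~\ref{thm:upper}}. Put $\eta:=\ell\delta^2/\theta$ and $t:=\eta/\zeta$. The two conditions on $\delta$ say that $2\theta\le H$ and $t\le1/2$. Set $m_i:=0$ for $i\notin\cG$. Let $(\bp,\bq^0):=(1-t)\bu^*+t\hat\bu$, and let $\bv^0$ be the corresponding voltage for $\bd=\zero$. It meets the limits with margin $t\zeta=\eta$. Choose
\[
\bq^\pm=\bq^0,\qquad \bv^\pm=\bv^0,\qquad s_i^\pm=q_i^0\mp\theta m_i,\qquad \beta_i=t\,b_i(\hat\bu_i).
\]
Then~\eqref{eq:cbox} holds with equality. Since $b_i(\bu_i^*)=0$, convexity gives $b_i(p_i,q_i^0)\le\beta_i$. For $i\in\cG$, the point $(p_i,s_i^\pm)$ is the convex combination, with weights $1-t$ and $t$, of $\big(p_i^*,\,q_i^*\mp\theta m_i/(1-t)\big)$ and $\hat\bu_i$. By \emph{Assumption 5}(b),
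\[
b_i(p_i,s_i^\pm)\le\frac{\theta^2m_i}{2(1-t)}+\beta_i\le\beta_i+\theta^2m_i ,
\]
so~\eqref{eq:ccap} holds.

Fix $j$, and let $\bw^{+,j}=\bw^{-,j}=\bw$ be given by Lemma~\ref{lem:basic}(c) with $\bg=\delta\be_j-\theta\,[m_1,\ldots,m_N]^\sfT$. Then~\eqref{eq:cball} holds. Put $\by:=\delta\be_j-\bL\bw$. Where $w_i>0$, one has $y_i=\theta m_i$. Where $w_i=0$, one has $(\bL\bw)_i\le0$. Thus $\by\ge\zero$, and $\one^\sfT\by=\delta-(\bL\one)^\sfT\bw\le\delta$. By~\eqref{eq:flow}, $\bw$ rises by at most $x_e\delta$ across any line $e$ in the direction away from node $0$.

Suppose that $n\in\cG$ and $w_n>0$. Walk upstream from $n$ until reaching node $0$ or a DER at which $\bw$ vanishes. The DERs visited before that point, $n$ included, have $y_i=\theta m_i$, so their flexibilities sum to at most $\delta/\theta$. By \emph{Assumption 5}(c), the walk has reactance at most $\ell\delta/\theta$. Hence $w_n\le\eta$ on $\cG\supseteq\cM$. This gives~\eqref{eq:clim}, and it gives~\eqref{eq:cslack} with
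\[
T^+=\bgamma^\sfT(\bv^0-\Vmin\one)+\eta\|\bgamma\|_1,\qquad T^-=\bmu^\sfT(\Vmax\one-\bv^0)+\eta\|\bmu\|_1 .
\]

Since $D(\zero)=J(\zero)$, identity~\eqref{eq:gap} at $\hat\bu$ shows that $\|\bgamma\|_1+\|\bmu\|_1\le\Lambda$. The same identity and complementary slackness at $\bu^*$ show that the objective equals
\[
t\,\big(f(\hat\bu)-J(\zero)\big)+\eta\big(\|\bgamma\|_1+\|\bmu\|_1\big)+\theta\delta\ \le\ 2\Lambda\eta+\theta\delta=\sqrt{8\Lambda\ell}\;\delta^{3/2}.
\]
Lemma~\ref{lem:sound} and~\eqref{eq:sandwich} complete the proof. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:line}}. \emph{Upper bound.} Take $\hat\bq=\bq^*-\one/N$. The net injections remain nonnegative, so the voltages lie between $V_0$ and $\hat v_N=\Vmax-(N+1)/(2N)$. By~\eqref{eq:gapline}, the gap is at most $3/2$. \emph{Assumption 5} thus holds with $\zeta=1/2$, $\Lambda=3$, $m_i=1/N$, $H=2$, and $\ell=1$. For $\delta\le1/6$, Theorem~\ref{thm:upper} gives $\Phi_\delta\le\sqrt{24}\,\delta^{3/2}\le5\delta^{3/2}$.

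\emph{Bound on $\Delta_\delta$.} Let $\|\bd\|_1\le\delta$ and $\bq=\bq^*-t\one/N$. Then $v_N-\Vmax=(\bX\bd)_N-t(N+1)/(2N)$, and $|(\bX\bd)_N|\le\delta$. Choose $t$ so that $v_N=\Vmax-\delta^2$. This requires $|t|\le2(\delta+\delta^2)\le7\delta/3<1/2$. The setpoints are therefore admissible, and $2/N+q_i\ge1/(2N)$. By~\eqref{eq:flow}, the voltage rises by at least $\big(l/(2N)-\delta\big)/N$ across the $l$th line from the end. Hence $v_n\ge V_0-\delta\ge\Vmin$, and
\[
v_n\le v_N+\frac1N\sum_{l\ge1}\Big[\delta-\frac l{2N}\Big]_+\le v_N+\int_0^{2\delta}\Big(\delta-\frac x2\Big)\,dx=\Vmax
\]
for all $n$. So $\bq$ is feasible for (P1), and its gap is $t^2/2+\delta^2\le4\delta^2$. It follows that $\Delta_\delta\le4\delta^2$.

\emph{Lower bound.} Let $\varphi$ be safe, and put $W:=W_\delta(\varphi)$. By Lemma~\ref{lem:order}, there are equilibria $(\bq,\bv)$ for $\bd=\zero$ and $(\bq',\bv')$ for $\bd=\delta\be_N$ with $\bw:=\bv'-\bv\ge\zero$. Let $\by:=\bq-\bq'$, so that $\bw=\bX(\delta\be_N-\by)$. Safety and~\eqref{eq:gapline} give
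\begin{equation}\label{eq:two}
w_N\le\Vmax-v_N\le W,\qquad \|\by\|_2\le\|\bq-\bq^*\|_2+\|\bq'-\bq^*\|_2\le\sqrt{8W/N}.
\end{equation}
Let $k:=\lfloor N\sqrt\delta\rfloor$ and $x:=k/N$. Since $N\sqrt\delta\ge1$, one has $\sqrt\delta/2\le x\le\sqrt\delta$. Summing~\eqref{eq:flow} over the last $k$ lines and using the Cauchy--Schwarz inequality gives
\[
W\ge w_N-w_{N-k}\ge x\big(\delta-\sqrt k\,\|\by\|_2\big)\ge x\big(\delta-\sqrt{8Wx}\big).
\]
If $W\le\delta^{3/2}/12$, the right-hand side is at least $\frac12\big(1-\sqrt{2/3}\big)\delta^{3/2}>\delta^{3/2}/12$, which is a contradiction. Thus $W>\delta^{3/2}/12$, and~\eqref{eq:sandwich} gives the first inequality in~\eqref{eq:law}.

\emph{Case 1.} Take $\bd=-\delta\be_N$, and let every DER's own two multipliers be zero. Each DER $i<N$ still holds the frozen value $\mu_N=1$ and injects $q_i^*$, while DER $N$ injects zero. The net injection at node $N$ has changed by $1/N-\delta\le0$. All voltages are then within the limits, so the own multipliers remain zero and this point is an equilibrium. By~\eqref{eq:gapline}, its gap is $1/(2N)+\delta-1/N\ge\delta/2$. Subtracting $\Delta_\delta$ gives the claim.

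\emph{Case 2.} An unsafe rule has $S_\delta=+\infty$, so suppose that the rule is safe, and use the two equilibria from the lower bound. Then $\by=\tilde\bK\bw$ for a diagonal matrix $\tilde\bK$ with $\zero\preceq\tilde\bK\preceq\bK$. The matrix $\bX^{1/2}\bK\bX^{1/2}$ is similar to $\bK\bX$, so its eigenvalues are at most one and $\bK\preceq\bL$. Hence $\bL+\tilde\bK\preceq2\bL$, and
\[
w_N=\delta\,\be_N^\sfT(\bL+\tilde\bK)^{-1}\be_N\ge\delta X_{NN}/2=\delta/2 .
\]
By~\eqref{eq:two} and~\eqref{eq:gapline}, the gap at $\bd=\zero$ is at least $\delta/2$. Since $D(\zero)=J(\zero)$, this gap equals the suboptimality. \hfill$\blacksquare$

\end{document}
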